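# Which Laplacian spectra force a good clustering?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be a connected hypergraph with weighted vertices and edges, with Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and $k$-way expansion $\rho_k$. We ask how large $\rho_k/\lambda_k$ can be when the whole spectrum is prescribed. For every spectrum and every $2\le k\le n$ we define an explicit index $\gamma_k$, and prove that the supremum lies between $c\gamma_k^{\,c}$ and $C\gamma_k^{\,C}$, where $c$ and $C$ are absolute constants. The lower bound is realized by a graph with weighted vertices and edges that has exactly the given eigenvalues and multiplicities. This characterizes the spectra that determine $\rho_k$ up to a constant factor. We also prove that weighted spiders are the worst case for every spectrum, if a factor $n^{o(1)}$ is allowed both in the eigenvalues and in $\rho_k$.

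## 1. Introduction

The Laplacian of a hypergraph was introduced by Bolla [4] as the matrix of the total variance of the edges in a Euclidean representation. She proved that the minimal weighted $k$-cut $\nu_k$ is at least $\lambda_1+\dots+\lambda_k$. Pointing to spiders and lattices, she observed that small eigenvalues need not give a good clustering. Her converse inequality therefore makes an assumption on the eigenvectors.

Later converses use eigenvalues alone. They are usually stated for the normalized Laplacian and the $k$-way expansion $\rho_k$, which is always at least $\lambda_k/2$. Cheeger's inequality [2] gives $\rho_2=O(\sqrt{\lambda_2})$. Kwok, Lau, Lee, Oveis Gharan and Trevisan [7] improved this to $\rho_2=O(j\lambda_2/\sqrt{\lambda_j})$ for every $j\ge2$. Lee, Oveis Gharan and Trevisan [8] proved $\rho_k=O(k^2\sqrt{\lambda_k})$, and Li [9] recently obtained $\rho_k=O(\sqrt{\lambda_k\log k})$. The bounds of [7] and [9] are sharp for particular spectra, those of cycles and noisy hypercubes. For other spectra they can be far from the truth. It is also known that cospectral graphs can have different isoperimetric numbers [1].

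In this paper we treat each spectrum separately. Given a list $\Lambda$ of eigenvalues, we consider all hypergraphs with weighted vertices and edges whose spectrum is $\Lambda$. One of them always has $\rho_k\le\lambda_k$ (Proposition 2.2). The problem is to find the worst case, the supremum $\rho_k^*(\Lambda)$ of $\rho_k$. By definition, this is the best upper bound that can be deduced from the spectrum.

Section 3 defines the *spider index* $\gamma_k(\Lambda)$ by a short recursion. Theorem 3.2, the main result, states that
$$c\,\gamma_k(\Lambda)^{c}\le \frac{\rho_k^*(\Lambda)}{\lambda_k}\le C\,\gamma_k(\Lambda)^{C}$$
with constants independent of $n$, $k$ and $\Lambda$. Consequently, the spectrum determines $\rho_k$ up to a constant factor precisely when there is an $l\ge k$ with $\lambda_l=O(\lambda_k)$ such that all but $O(l-k+1)$ of the later eigenvalues lie in $O(1)$ intervals $[t,4t]$. For fixed $k$, this decides when Bolla's necessary condition is also sufficient, in the sense that $\nu_k=O(\lambda_1+\dots+\lambda_k)$.

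Theorem 3.2 does not determine the exponent. Theorem 3.4 gives bounds with matching exponents, at the price of a factor $n^{o(1)}$ in the eigenvalues and in $\rho_k$. Its extremal graphs are weighted versions of Bolla's spiders. Our upper bounds apply in particular to unweighted hypergraphs, whereas the constructions for the lower bounds use vertex weights.

The proofs are in Section 4, and Section 5 contains examples.

## 2. Weighted hypergraphs and their spectra

A *weighted hypergraph* $H=(V,E)$ has positive vertex weights $\mu(x)$ and positive edge weights $w_e$. Functions on $V$ carry the inner product $\langle f,g\rangle=\sum_x\mu(x)f(x)g(x)$. With $\bar f(e)$ the arithmetic mean of $f$ on $e$, put
$$Q(f)=\sum_{e\in E}w_e\sum_{x\in e}(f(x)-\bar f(e))^2=\sum_{\{x,y\}}w(x,y)(f(x)-f(y))^2,\tag{2.1}$$
where $w(x,y)=\sum_{e\ni x,y}w_e/|e|$. The *Laplacian* $B$ is the self-adjoint operator with $\langle f,Bf\rangle=Q(f)$. For unit weights it is the Laplacian of [4]. Every symmetric nonnegative $w$ arises from a graph, and for graphs we call $w(x,y)$ the weight of the edge $xy$.

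We assume that $H$ is connected. Accordingly, a *spectrum* is any list $\Lambda=(0=\lambda_1<\lambda_2\le\dots\le\lambda_n)$. Orthonormal eigenfunctions are denoted by $\xi_j$, and $N(t)$ is the number of eigenvalues not exceeding $t$.

**Definition 2.1.** For nonempty $S\subseteq V$ let $\phi(S)=Q(1_S)/\mu(S)$. The *$k$-way expansion* and the *minimal weighted $k$-cut* are
$$\rho_k=\min_{S_1,\dots,S_k}\max_i\phi(S_i),\qquad \nu_k=\min_{V_1,\dots,V_k}\sum_i\phi(V_i).$$
The first minimum is over disjoint nonempty sets, and the second is over $k$-partitions.

Enlarging the heaviest $S_i$ to the complement of the others shows that
$$\rho_k\le\nu_k\le2(k-1)\rho_k.\tag{2.2}$$
For functions with disjoint supports, (2.1) gives
$$Q\Big(\sum f_i\Big)\le2\sum Q(f_i).\tag{2.3}$$
Hence $\rho_k\ge\lambda_k/2$.

The best case for a given spectrum is a hypergraph form of the construction of Soules [13]; see also Fiedler [6].

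**Proposition 2.2.** *Every spectrum belongs to a weighted hypergraph with $\nu_k=\lambda_1+\dots+\lambda_k$ and $\rho_k\le\lambda_k$ for all $k$.*

**Proof.** Take vertices $1,\dots,n$ of weight 1 and edges $e_j=\{j,\dots,n\}$ of weight $\lambda_{j+1}-\lambda_j$, omitting those of weight zero. Let $\Pi_j$ project onto the $j$-dimensional space of functions constant on $e_j$. Then $B=\sum_{j<n}(\lambda_{j+1}-\lambda_j)(I-\Pi_j)$. The range of $\Pi_k$ is invariant and carries the eigenvalues $\lambda_1,\dots,\lambda_k$. Thus the partition $\{1\},\dots,\{k-1\},e_k$ attains both values. □

## 3. The worst clustering compatible with a spectrum

Throughout, $2\le k\le n$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Let $\rho_k^*(\Lambda)$ be the supremum of $\rho_k$ over all weighted hypergraphs with spectrum $\Lambda$.

**Definition 3.1.** Let $D\ge2$ be an integer. For $k\le l\le n$ put $r=l-k+1$. For $i\ge0$, the $i$th *scale* is the interval $[D^{2i}\lambda_l,D^{2i+2}\lambda_l)$. Let $m_i$ be the number of indices $j>l$ with $\lambda_j$ in this scale. Set
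$$Y_0=r,\qquad Y_{i+1}=\min\{DY_i,\;Y_i+m_i\},\tag{3.1}$$
and let $Y$ be the eventual value of this sequence. Define
$$\gamma_{k,D}(\Lambda)=\min_{k\le l\le n}\ \frac{\lambda_l}{\lambda_k}\cdot\frac{Y}{r}.\tag{3.2}$$
The *spider index* is $\gamma_k=\gamma_{k,2}$.

Clearly $1\le\gamma_{k,D}\le n$. The recursion can be pictured as growing $r$ paths, one for each of $\lambda_k,\dots,\lambda_l$. Every later eigenvalue can supply one vertex. The eigenvalues of a uniform path grow quadratically, which suggests allowing the number of vertices to grow by at most $D$ in each scale. Then $Y/r$ is the average length reached.

**Theorem 3.2.** *For every spectrum $\Lambda$ and every $k$,*
$$c\,\gamma_k(\Lambda)^c\,\lambda_k\le\rho_k^*(\Lambda)\le C\,\gamma_k(\Lambda)^C\,\lambda_k .$$
*The lower bound is realized by a graph with weighted vertices and edges whose spectrum is exactly $\Lambda$.*

**Corollary 3.3.** *For any family of pairs $(\Lambda,k)$ the following are equivalent.*

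(i) *The ratio $\rho_k/\lambda_k$ is uniformly bounded over all weighted hypergraphs with these spectra.*

(ii) *There is a $K$ such that every pair has an index $l\ge k$ with $\lambda_l\le K\lambda_k$ for which all but at most $K(l-k+1)$ of $\lambda_{l+1},\dots,\lambda_n$ lie in $K$ intervals of the form $[t,4t]$.*

*If $k$ is bounded on the family, they are also equivalent to the uniform boundedness of $\nu_k/(\lambda_1+\dots+\lambda_k)$.*

A *weighted spider* is a union of paths with a common endpoint and no other common vertex, with weights on vertices and edges.

**Theorem 3.4.** *Let $\Lambda$ be a spectrum, $D\ge2$ an integer, $\gamma=\gamma_{k,D}(\Lambda)$ and $\Gamma=CD^4\log^2n$.*

(i) *We have $\rho_k^*(\Lambda)\le C(\log n)\,\gamma^{1+C/\log D}\lambda_k$.*

(ii) *There is a weighted spider on $n$ vertices with $\rho_k\ge\gamma\lambda_k/\Gamma$ whose $j$th eigenvalue is within a factor $\Gamma$ of $\lambda_j$ for every $j$.*

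Choosing $D=\lceil\exp\sqrt{\log n}\,\rceil$ and using $\gamma\le n$, we get the following.

**Corollary 3.5.** *For every connected weighted hypergraph $H$ on $n$ vertices and every $k$, there is a weighted spider on $n$ vertices whose eigenvalues agree with those of $H$ within a factor $e^{C\sqrt{\log n}}$, and whose $k$-way expansion is at least $e^{-C\sqrt{\log n}}\rho_k(H)$.*

The proof of Theorem 3.2 is self-contained. Theorem 3.4(i) uses Li's theorem, which is stated where it is needed.

## 4. Proofs of the theorems

A *$\tau$-function* is a nonzero $f$ with $Q(f)\le\tau\|f\|^2$. Let $M(\tau)$ be the largest number of $\tau$-functions with disjoint supports. For an interval $I$, the *ramp* $\chi_I$ equals 0 to the left of $I$, equals 1 to its right, and is linear on $I$. The spectral projection of $B$ for an interval $I$ is denoted by $\Pi_I$.

We write $\Delta f=f(x)-f(y)$. If $|\Delta h|\le\alpha|\Delta f|+\beta|\Delta g|$ for all pairs, then $\sqrt{Q(h)}\le\alpha\sqrt{Q(f)}+\beta\sqrt{Q(g)}$. The operator $P_t=t(t+B)^{-1}$ preserves nonnegativity, fixes constants, and satisfies $Q(P_tg)\le t\|g\|^2$.

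For $g:V\to[0,1]$ put
$$Z(g)=\{0<g<1\},\qquad G_t(g)=Q(g)+t\mu(Z(g)).$$
A *refinement* of $g$ is a function $V\to[0,1]$ that agrees with $g$ outside $Z(g)$. We obtain cuts by refining $g$ repeatedly while $t$ moves up through the spectrum.

The first lemma is Maz'ya's truncation argument [10]; compare [12] for graphs.

**Lemma 4.1.** *For every $\tau$-function $f$, $\tau>0$, there is a $g:V\to[0,1]$ with $\operatorname{supp}g\subseteq\operatorname{supp}f$ and*
$$Q(g)+\tau\mu(\operatorname{supp}g)<38\,\tau\,\mu(\{g=1\}).$$

**Proof.** Let $g_j=\chi_{[2^j,2^{j+1}]}(|f|)$ for $j\in\mathbb Z$. Since $\sum2^jg_j=|f|$ and the ramps are monotone, $\sum4^jQ(g_j)\le Q(f)$. Moreover,
$$\sum4^j\mu(\operatorname{supp}g_j)\le\tfrac43\|f\|^2,\qquad \sum4^j\mu(\{g_j=1\})\ge\tfrac1{16}\|f\|^2 .$$
As $16\cdot\frac73<38$, some $g_j$ has the required property. □

**Lemma 4.2.** *Let $\omega$ be a nonnegative measure on $V$, let $t>0$, and let $K\ge1$ be an integer. Every $g:V\to[0,1]$ has a refinement $g'$ with*
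$$G_{K^2t}(g')\le2K\,G_t(g),\qquad \omega(Z(g'))\le2\omega(Z(g))/K .$$

**Proof.** The $K$ refinements $g_j=\chi_{[(j-1)/K,\,j/K]}(g)$ have disjoint sets $Z(g_j)$, and $\sum Q(g_j)\le K^2Q(g)$. By Markov's inequality, each requirement fails for fewer than half of them. □

The next lemma crosses an interval of any length at constant cost, provided its eigenfunctions are small on $Z(g)$.

**Lemma 4.3.** *Let $0<a<b$ and $g:V\to[0,1]$. Suppose that $\|\Pi_{(a,b)}h\|\le\|h\|/16$ for every $h$ supported in $Z(g)$. Then $g$ has a refinement $g'$ with $G_b(g')\le C\,G_a(g)$.*

**Proof.** Write $Z=Z(g)$ and $G=G_a(g)$. We may assume $Z\ne\emptyset$. For $0<\theta\le\frac18$, define the set of allowed values at $x$ to be
$$\begin{cases}\{0\}&\text{if }\theta\le g(x)\le\frac12-\theta,\\ \{0,1\}&\text{if }|g(x)-\frac12|<\theta,\\ \{1\}&\text{if }\frac12+\theta\le g(x)\le1-\theta,\\ \mathbb R&\text{otherwise.}\end{cases}$$
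For a function $f$, let $d_\theta f(x)$ be the distance of $f(x)$ from this set. It is nonincreasing in $\theta$.

(i) *One correction.* Let $\theta\le\frac1{16}$, and let $f:V\to[0,1]$ satisfy $Q(f)\le16G$. We claim that some $h$ supported in $Z$ satisfies
$$\|h\|\le2\|d_\theta f\|,\qquad \|d_{2\theta}(f+h)\|\le\tfrac14\|d_\theta f\|,\qquad \sqrt{Q(h)}\le C_1\sqrt G/\theta,\tag{4.1}$$
where $C_1$ is absolute.

Divide each of $[\frac13,\frac23]$, $[\frac12-2\theta,\frac12-\theta]$ and $[\frac12+\theta,\frac12+2\theta]$ into 72 equal intervals, called $I_j$, $I'_j$ and $I''_j$ respectively. Let $\kappa=\chi_{[\theta,2\theta]}-\chi_{[1-2\theta,1-\theta]}$, and put
$$F_j=\max\big\{\chi_{I''_j}(g),\ \min\{\chi_{I_j}(f),\chi_{I'_j}(g)\}\big\},\qquad h_j=\kappa(g)(F_j-f).$$
Each $h_j$ is supported in $Z$. Also $|\Delta h_j|\le C(|\Delta f|+|\Delta g|/\theta)$, which gives the third inequality.

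Where $g<\frac12+\theta$ we have $0\le F_j\le3f$. Where $g>\frac12-\theta$ we have $0\le1-F_j\le3(1-f)$. Hence $|h_j|\le2d_\theta f$, which gives the first inequality.

For the second, note that $d_{2\theta}(f+h_j)(x)\le\frac12$. This distance vanishes unless $|g(x)-\frac12|<2\theta$ and $0<F_j(x)<1$. These conditions force $d_\theta f(x)>\frac13$. For a given $x$ they hold for at most two values of $j$, since $f(x)$ must be interior to $I_j$, or $g(x)$ to $I'_j$ or $I''_j$. The average of $\|d_{2\theta}(f+h_j)\|^2$ over $j$ is therefore at most
$$\tfrac2{72}\cdot\tfrac94\,\|d_\theta f\|^2=\tfrac1{16}\|d_\theta f\|^2 .$$
So some $h_j$ satisfies (4.1).

(ii) *Iteration.* Put $R_i=2^{-i}\sqrt{\mu(Z)}$ and $\theta_i=8C_1\sqrt{G/b}\,/R_i$. If $\theta_0>\frac1{16}$, then $b\mu(Z)\le CG$ and we take $g'=g$.

Otherwise start with $f_0=0$. We construct functions $f_i:V\to[0,1]$ with
$$\|d_{\theta_i}f_i\|\le R_i,\qquad \sqrt{Q(f_i)}\le2\sqrt a\sum_{j<i}R_j\le4\sqrt G .$$
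While $\theta_i\le\frac1{16}$, take $h$ from (i) and let $f_{i+1}$ be $f_i+\Pi_{[0,a]}h$, truncated to $[0,1]$. Truncation increases neither $Q$ nor the distances. The bound on $Q(f_{i+1})$ follows from $Q(\Pi_{[0,a]}h)\le a\|h\|^2$. Furthermore,
$$\|d_{\theta_{i+1}}f_{i+1}\|\le\frac{R_i}4+\|\Pi_{(a,b)}h\|+\sqrt{Q(h)/b}\le\frac{R_i}4+\frac{R_i}8+\frac{R_i}8=R_{i+1}.$$

The process stops with $\frac1{16}<\theta_i\le\frac18$, and then $R_i^2\le CG/b$. Put
$$g'=\max\big\{\chi_{[5/8,7/8]}(g),\ \min\{\chi_{[1/3,2/3]}(f_i),\chi_{[1/8,3/8]}(g)\}\big\}.$$
This is a refinement of $g$ with $Q(g')\le CG$. On $Z(g')$ we have $d_{1/8}f_i>\frac13$, so $\mu(Z(g'))\le9R_i^2\le CG/b$. □

In Definition 3.1, call the $i$th scale *full* if $Y_{i+1}=DY_i$. Let $s$ be the number of full scales, so that $D^s\le Y/r$.

**Lemma 4.4.** *Fix $k$, $l$ and $D$. If $\tau\ge\lambda_l$ and $M(\tau)\ge k-1+r/2$, then $\rho_k\le C^{s+1}(Y/r)\,\tau$.*

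**Proof.** Let $s_i$ be the number of full scales below the $i$th. Define
$$\omega(x)=\mu(x)\sum_{i\text{ not full}}D^{-s_i}\sum_{j>l,\ \lambda_j\text{ in scale }i}\xi_j(x)^2 .$$
The quantity $Y_i/D^{s_i}$ is unchanged at a full scale and increases by $m_iD^{-s_i}$ at any other scale. Hence $Y=D^s(r+\omega(V))$.

Among $M(\tau)$ disjointly supported $\tau$-functions, there are $k$ with $\omega(\operatorname{supp}f)\le2\omega(V)/r$. It suffices to find, in the support of each such $f$, a nonempty set $S$ with
$$\phi(S)\le C^{s+1}D^s\,(1+\omega(\operatorname{supp}f))\,\tau.\tag{4.2}$$

Take $g$ from Lemma 4.1, and apply Lemma 4.2 with $K=\lceil2^{s+9}(1+\omega(\operatorname{supp}f))\rceil$. This multiplies $G_{\lambda_l}(g)$ by at most $2K$ and makes $\omega(Z(g))\le2^{-s-8}$.

Now go up through the scales, refining $g$ along the way. At a full scale $[t,D^2t)$, Lemma 4.2 with $K=D$ passes from $G_t$ to $G_{D^2t}$ at the cost of a factor $2D$. After $p$ full scales we have $\omega(Z(g))\le2^{p-s-8}D^{-p}$.

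The other scales form at most $s+1$ maximal runs $[a,b)$, the last of which we cut off at some $b>\lambda_n$. Suppose such a run is preceded by $p$ full scales. For $h$ supported in $Z(g)$, the Cauchy–Schwarz inequality gives
$$\|\Pi_{(a,b)}h\|^2\le D^p\,\omega(Z(g))\,\|h\|^2\le2^{-8}\|h\|^2 .$$
So Lemma 4.3 passes from $G_a$ to $G_b$ at constant cost.

For the final $g$, put $S=\{g=1\}$. Then $Q(1_S)\le2Q(g)+2\lambda_n\mu(Z(g))\le2G_b(g)$. Since $S$ contains the original set $\{g=1\}$ and lies in $\operatorname{supp}f$, we obtain (4.2). □

We next need many disjointly supported functions, with no loss depending on $k$. For $\Omega\subseteq V$, let $B_\Omega$ be the operator of $Q$ on functions supported in $\Omega$, and let $N_\Omega$ count its eigenvalues. The next proof combines the angular localization of [8] with a Hilbert–Schmidt estimate of the kind used in [3].

**Lemma 4.5.** *Let $t>0$ and let $q\ge1$ be an integer. If $N_\Omega(t)\ge q$ and $N_\Omega(1000t)\le2q$, then $\Omega$ supports at least $q/96$ disjointly supported $Ct$-functions.*

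**Proof.** Let $F:V\to\mathbb R^q$ have the first $q$ orthonormal eigenfunctions of $B_\Omega$ as coordinates. Summing over coordinates, $Q(F)\le qt$. On $\{F\ne0\}$ put $\theta=F/|F|$ and $\alpha=|F|^2\mu$. The measure $\alpha$ has total mass $q$, and
$$\sum_y\alpha(y)\,(\theta(x)\cdot\theta(y))^2=1\quad\text{for every }x.\tag{4.3}$$

Let $\tilde F=|F|\,\theta^{\otimes50}$, with value 0 where $F=0$. The inequality $1-u^{50}\le50(1-u)$ on $[-1,1]$ gives $|\Delta\tilde F|^2\le50|\Delta F|^2$. Thus the positive semidefinite operator $T$ with kernel $\tilde F(x)\cdot\tilde F(y)$ has trace $q$ and satisfies $\operatorname{tr}(B_\Omega T)\le50qt$.

At least $0.95q$ of its trace therefore lies on the eigenspaces of $B_\Omega$ with eigenvalues at most $1000t$. Their total dimension is at most $2q$. Hence
$$\sum_{x,y}\alpha(x)\alpha(y)(\theta(x)\cdot\theta(y))^{100}=\operatorname{tr}T^2\ge\frac{(0.95q)^2}{2q}\ge\frac q3 .$$

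Measure the distance of $x$ and $y$ by the angle between the lines spanned by $\theta(x)$ and $\theta(y)$. Since $\cos^{98}(\pi/16)<\frac16$, identity (4.3) shows that the pairs at distance at most $\pi/16$ have $\alpha\times\alpha$ measure at least $q/6$. It also shows that every ball of radius $\pi/4$ has measure at most 2.

Call $x$ heavy if its ball of radius $\pi/16$ has measure at least $\frac1{12}$. The heavy points have measure at least $q/24$. So a maximal set of heavy points $x_i$ at mutual distances greater than $\pi/4$ has at least $q/48$ elements. The functions
$$f_i=\big(|F\cdot\theta(x_i)|-\cos(\pi/8)\,|F|\big)_+$$
have disjoint supports and satisfy $\|f_i\|^2\ge c$. Each is 2-Lipschitz in $F$, so $\sum Q(f_i)\le8qt$. At least half of them are therefore $Ct$-functions. □

The next lemma should be compared with [8, Theorem 4.10], which needs an eigenvalue ratio of order $\log^2k$ and gives a fraction of $k$ functions. The proof uses a maximal family that cannot be split further, as in [11], and a discrete form of IMS localization [5].

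**Lemma 4.6.** *There are absolute constants $A\ge4$ and $C_0$ such that, for every $a>0$,*
$$M(Aa)\ge N(a)-C_0\,\big(N(Aa)-N(a)\big).$$

**Proof.** Put $\delta=10^{-5}$, $t=a/\delta$, $\tau=A_1t$ and $b=\tau/\delta=Aa$, where $A_1$ is a large absolute constant. Write $m=N(b)-N(a)$ and $M=M(\tau)$.

(i) *Smoothing a maximal family.* Take $M$ disjointly supported $\tau$-functions, and let $g_1,\dots,g_M$ be the functions given by Lemma 4.1. Write $\mu_i=\mu(\{g_i=1\})$. The measure $\mu\sum_{a<\lambda_j\le b}\xi_j^2$ has mass $m$. Discard the indices $i$ for which it gives $\operatorname{supp}g_i$ mass greater than $\delta$. There are at most $m/\delta$ of them.

For the remaining indices put $p_i=P_tg_i$. Then $p_i\ge0$ and $\sum p_i\le1$. Splitting the spectrum at $a$ and $b$ gives
$$\|p_i-g_i\|^2\le(\delta^2+\delta)\|g_i\|^2+Q(g_i)/b\le\mu_i/128 .$$
So $p_i\ge\frac78$ on a set of measure at least $\mu_i/2$. Since $Q(p_i)\le38t\mu_i$, the *core* $(p_i-\frac34)_+$ is a $\tau$-function.

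The sets $\Omega_i=\{p_i>\frac12\}$ are disjoint, and each supports a core. By the maximality of $M$, at most $m/\delta$ of them support two disjointly supported $\tau$-functions. Discard these as well. The remaining index set $J$ satisfies
$$M-2m/\delta\le|J|\le M.\tag{4.4}$$

For $i\in J$ we have $N_{\Omega_i}(\tau)\le1$. Indeed, choose the first eigenfunction of $B_{\Omega_i}$ nonnegative, and suppose that a second one, orthogonal to it, has eigenvalue at most $\tau$. If the second changes sign, its positive and negative parts are $\tau$-functions. If it does not, the two eigenfunctions have disjoint supports. Both cases were excluded.

(ii) *Localization.* For $i\in J$ put $\psi_i=\chi_{[1/2,3/4]}(p_i)$, and let $\psi_0=1-\sum_{i\in J}\psi_i$. The set $\Omega=\operatorname{supp}\psi_0$ is disjoint from the supports of the cores indexed by $J$.

Let $f$ satisfy $Q(f)\le a\|f\|^2$. Write $p=(p_i)_{i\in J}$, let a bar denote the average over the two ends of a pair, and set
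$$X=\sum_{\{x,y\}}w(x,y)\,\overline{f^2}\,|\Delta p|^2 .$$
Since $Bp_i=t(g_i-p_i)$, we have $\sum_i\langle Bp_i,f^2p_i\rangle\le t\|f\|^2$. Expand the left side using $\Delta(f^2p_i)=\overline{f^2}\,\Delta p_i+2\bar p_i\bar f\,\Delta f$. As $|\bar p|\le1$, this yields
$$X\le t\|f\|^2+2\sqrt{XQ(f)},$$
and hence $X\le6t\|f\|^2$.

At most two of the $\psi_i$, $i\in J$, are nonzero on any pair, so $\sum_{i\in J\cup\{0\}}(\Delta\psi_i)^2\le48|\Delta p|^2$. Consequently
$$\sum_{i\in J\cup\{0\}}Q(f\psi_i)\le96X+2Q(f)\le578\,t\|f\|^2.\tag{4.5}$$

(iii) *Counting dimensions.* Put $q=N(a)-|J|$. Since $M(b)\ge|J|$, it suffices to prove $q\le C_0m$. We may assume $q>m$.

Consider the functions $f$ in the range of $\Pi_{[0,a]}$ for which every $f\psi_i$, $i\in J$, is orthogonal to the first eigenfunction of $B_{\Omega_i}$. They form a space of dimension at least $q$. On this space, (4.5) gives
$$\|f-f\psi_0\|^2=\sum_{i\in J}\|f\psi_i\|^2\le\frac{578t}{\tau}\|f\|^2\le\tfrac14\|f\|^2 .$$
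Thus $\|f\psi_0\|\ge\|f\|/2$, and (4.5) implies $N_\Omega(2312t)\ge q$.

On the other hand, apply (2.3) to the cores together with functions supported in $\Omega$. This gives $N_\Omega(b/2)+|J|\le N(b)$, so $N_\Omega(b/2)\le q+m\le2q$.

For large $A_1$, Lemma 4.5 now provides at least $q/96$ disjointly supported $\tau$-functions in $\Omega$. Adding the cores, we get $M\ge|J|+q/96$. By (4.4), $q\le192m/\delta$. □

**Proof of Theorem 3.2, upper bound.** Let $D=2$, and let $l$ attain the minimum in (3.2). Let $n_i$ be the number of eigenvalues in the window $(A^i\lambda_l,A^{i+1}\lambda_l]$, and put
$$q_i=N(A^i\lambda_l)-k+1\ge r+n_0+\dots+n_{i-1}.$$
At most $2s$ windows meet a full scale. The other windows contain at most $Y-r$ eigenvalues altogether. If $n_i>q_i/(2C_0)$ for each of the first $T$ of these other windows, then $r(1+1/(2C_0))^T\le Y$.

Since $2^s\le Y/r$, it follows that $n_i\le q_i/(2C_0)$ for some $i\le C\log(2Y/r)$. For this $i$, Lemma 4.6 gives
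$$M(A^{i+1}\lambda_l)\ge k-1+q_i/2\ge k-1+r/2 .$$
By Lemma 4.4,
$$\rho_k\le C^{s+1}(Y/r)A^{i+1}\lambda_l\le C(Y/r)^C\lambda_l\le C\gamma_k^C\lambda_k .\qquad\square$$

**Proof of Theorem 3.4(i).** Li's theorem [9, Theorem 1.1] concerns weighted graphs with positive degrees, loops being allowed. It states that if $\tilde\lambda_l$ is the $l$th normalized Laplacian eigenvalue, then there are $l$ disjoint nonempty sets $S$ with
$$w(S,V\setminus S)/\operatorname{vol}(S)\le C\sqrt{\tilde\lambda_l\log(l+1)}.$$

Let $l$ attain the minimum in (3.2). Apply the theorem to the weights $\mu(x)P_t(x,y)$. Their degrees are $\mu(x)$, and $\tilde\lambda_l\le\lambda_l/t$. With $t=C\lambda_l\log(l+1)$, we obtain $l$ disjoint sets $S_i$ such that $P_t1_{S_i}$ has mean at least $\frac78$ on $S_i$.

The functions $(P_t1_{S_i}-\frac12)_+$ are then disjointly supported $Ct$-functions. Lemma 4.4 gives $\rho_k\le C^{s+1}\gamma\lambda_k\log n$, and $s\le\log\gamma/\log D$. □

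We turn to the constructions.

**Lemma 4.7.** *Fix $k$, $l$ and $D$. The list $\lambda_k,\dots,\lambda_n$ has a sublist $\sigma_1\le\dots\le\sigma_Y$ that begins with $\lambda_k,\dots,\lambda_l$ and satisfies*
$$\sigma_q/\sigma_p\ge\big(q/(D^2p)\big)^2\qquad(r\le p\le q\le Y).$$

**Proof.** From the $i$th scale select $Y_{i+1}-Y_i$ eigenvalues of index greater than $l$. Suppose $\sigma_p$ lies in scale $i$ and $\sigma_q$ in scale $j$. Then $q\le Y_{j+1}\le D^{j+1-i}Y_i\le D^{j+1-i}p$, while $\sigma_q/\sigma_p\ge D^{2(j-i-1)}$. □

A *rooted graph* is a connected weighted graph with a distinguished vertex $o$, at which all functions are required to vanish. Its eigenvalues are those of $Q$ on such functions, and its *mass* is $\mu(V\setminus\{o\})$. We use the convention $1/\mu(o)=0$. For $x\ne o$, the degree $\deg x=\sum_yw(x,y)$ is at most $\mu(x)$ times the largest eigenvalue.

The next lemma subdivides edges and makes them heavier, while controlling every eigenvalue exactly.

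**Lemma 4.8.** *The following holds for a sufficiently small absolute $\varepsilon>0$. Let a rooted graph have weights $w_0$ and eigenvalues $\eta_j\le2\varepsilon T$. Let $u_iv_i$ be pairwise disjoint edges, and let $t_i\ge T/\varepsilon$. Then there is a rooted graph, with one new vertex $z_i$ for each $i$ and with weights $w'$, such that:*

(a) *its eigenvalues are the numbers $T\eta_j/(T+\eta_j)$ and $t_i$;*

(b) *$w'(u_i,z_i)$ and $w'(z_i,v_i)$ are at least $1.4\,w_0(u_i,v_i)$;*

(c) *$w'(x,y)\ge0.99\,w_0(x,y)$ for every pair of old vertices other than the pairs $u_iv_i$;*

(d) *the mass grows by a factor at most $1.01$, and every other vertex is adjacent to the root.*

**Proof.** (i) *Spreading the weights.* Run the Markov chain with jump rates $w_0(x,y)/\mu(x)$, absorbed at $o$. Let $P(x,y)$ be its transition probability at an independent exponential time of rate $T$. Put $w(x,y)=T\mu(x)P(x,y)$ for $x\ne o$ and $y\ne x$.

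Off the root, $P=T(T+B_0)^{-1}$, where $B_0$ is the given rooted Laplacian. So $w$ defines a rooted graph with Laplacian $T(I-P)$ and eigenvalues $T\eta_j/(T+\eta_j)$. All its vertices are adjacent to the root. Considering trajectories with exactly one jump gives $w\ge(1+2\varepsilon)^{-2}w_0$.

The strong Markov property at the first visit to $v$ gives $P(u,v)P(v,y)\le P(u,y)$. Hence, for distinct $u,v,y$,
$$w(u,v)\,w(v,y)/\mu(v)\le T\,w(u,y).\tag{4.6}$$
The case $u=o$ follows by symmetry, and the case $v=o$ is trivial. From now on, $Q$ and the degrees refer to $w$.

(ii) *An isometry.* We describe the construction at one edge $uv$, dropping the index $i$. It is performed at all the chosen edges simultaneously. Put
$$W=w(u,v),\quad d=\frac{3W}{8t},\quad \delta_x=\frac d{\mu(x)},\quad \beta=1+\delta_u+\delta_v,\quad a=\frac{2d(1+\beta)}{\beta^2},\quad \alpha_x=\frac a{\mu(x)}$$
for $x\in\{u,v\}$. Then $\delta_x\le\varepsilon^2$ and $a=(4+O(\varepsilon))d$. The new vertex weights are $\mu'(u)=\mu(u)-a$, $\mu'(v)=\mu(v)-a$ and $\mu'(z)=2a$. Define
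$$Uf(u)=f(u)+\delta_u(f(u)-f(v)),\qquad Uf(v)=f(v)+\delta_v(f(v)-f(u)),$$
and $Uf(z)=\frac12(Uf(u)+Uf(v))$. Outside the chosen edges let $Uf=f$.

The contribution of this edge to $\|Uf\|^2-\|f\|^2$ is
$$\big(d(1+\beta)-a\beta^2/2\big)(f(u)-f(v))^2=0,$$
also when one endpoint is the root. Thus $U$ is an isometry.

Its range is the common kernel of the mutually orthogonal functionals $L(f)=f(z)-\frac12(f(u)+f(v))$. The squared norm of $L$ is
$$\frac1b=\frac1{2a}+\frac1{4\mu'(u)}+\frac1{4\mu'(v)},$$
so $tb=(3+O(\varepsilon))W$. The form
$$Q'(f)=Q(U^*f)+\sum_it_ib_iL_i(f)^2$$
has exactly the eigenvalues in (a). It remains to identify its edge weights and show that they are nonnegative.

(iii) *The new weights.* A direct computation gives $U^*f(x)=\sum_{x'}p_x(x')f(x')$, where
$$p_u(u)=(1+\delta_u)(1-\alpha_u),\qquad p_u(v)=-\delta_u(1-\alpha_v),\qquad p_u(z)=(1+\delta_u)\alpha_u-\delta_u\alpha_v .$$
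The formulas for $p_v$ are symmetric. For the root, and for vertices outside the chosen edges, $p_x$ is the point mass at $x$. Note that $p_u(z)=(4+O(\varepsilon))\delta_u$.

Each $p_x$ sums to 1. Extended by these formulas to functions that need not vanish at $o$, the form $Q'$ annihilates constants. It is therefore of the form (2.1), with real weights $w'$. With the convention $w(x,x)=-\deg x$, the term $Q(U^*f)$ contributes
$$\sum_{x,y}p_x(x')\,p_y(y')\,w(x,y)\tag{4.7}$$
to $w'(x',y')$.

First let $x',y'$ belong to the same triple $\{u,v,z\}$. Then (4.7) equals $W$ for the pair $uv$ and 0 for the other two pairs, up to an error $O(\delta_u\deg u+\delta_v\deg v)=O(\varepsilon W)$. Also
$$L(f)^2=\tfrac12(f(z)-f(u))^2+\tfrac12(f(z)-f(v))^2-\tfrac14(f(u)-f(v))^2 .$$
Hence $w'(u,z)$ and $w'(z,v)$ equal $(\frac32+O(\varepsilon))W$, while $w'(u,v)=(\frac14+O(\varepsilon))W$.

For all other pairs, $w'$ is given by (4.7) alone. By (4.6),
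$$\delta_v\,w(v,y)\le\varepsilon\,w(u,y)\qquad(y\ne u,v),\tag{4.8}$$
and symmetrically in $u$ and $v$. There are three cases.

- If $x',y'$ are both old, the term $x=x'$, $y=y'$ equals $(1+O(\varepsilon))w(x',y')$. There are at most two negative terms, and each is $O(\varepsilon)w(x',y')$ by (4.8).
- If $x'$ is new and $y'$ is old, then $p_x(x')\ge0$. Whenever it is positive, (4.8) gives $\sum_yp_y(y')w(x,y)\ge(1-O(\varepsilon))w(x,y')$.
- If both are new, all terms are nonnegative.

Thus $w'\ge0$, and all weights to the root are positive. For small $\varepsilon$ we obtain (b) and (c). The mass changes only when a chosen edge is $ov$, and then it grows by $a=O(\varepsilon)\mu(v)$. This proves (d). □

**Lemma 4.9.** *Let $\Lambda_0=\{\lambda\},\Lambda_1,\dots,\Lambda_{2q}$ be lists of positive numbers with $|\Lambda_i|=2^i$ and $\min\Lambda_i\ge\varepsilon^{-2}\max\Lambda_{i-1}$. There is a rooted graph whose spectrum consists of $\lambda$ and sublists of the other $\Lambda_i$, in which every other vertex is adjacent to the root, and in which $\phi(S)\ge(4/3)^q\lambda$ for every nonempty $S$ avoiding the root.*

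**Proof.** Define paths $\mathcal P_0,\dots,\mathcal P_{2q}$ starting at the root, with labelled edges. The path $\mathcal P_0$ is one edge with label 1. To obtain $\mathcal P_{2j+1}$, subdivide the odd-numbered edges of $\mathcal P_{2j}$. To obtain $\mathcal P_{2j+2}$, subdivide the remaining edges of $\mathcal P_{2j}$. At each step, both halves of a subdivided edge receive 1.4 times its label, and all other labels are multiplied by 0.99. Step $i$ subdivides at most $2^i$ edges, and they are pairwise disjoint.

We prove the following by induction on $i$, simultaneously for all admissible lists $\Lambda_0,\dots,\Lambda_i$. There is a rooted graph on the vertices of $\mathcal P_i$, with spectrum and root adjacency as required, whose mass is at most $1.01^i$ and in which each path edge has weight at least $\lambda$ times its label.

For $i=0$, join a vertex of weight 1 to the root by an edge of weight $\lambda$. For the induction step let $T=\max\Lambda_{i-1}/\varepsilon$. Apply the map $\eta\mapsto\eta/(1-\eta/T)$ to $\Lambda_0,\dots,\Lambda_{i-1}$. It increases the numbers and the ratios between consecutive lists, and its values are at most $2\varepsilon T$. Use the induction hypothesis for the transformed lists, and then Lemma 4.8 with the new eigenvalues taken from $\Lambda_i$. By (a), the transformed eigenvalues return to their original values. This completes the induction.

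Every edge of $\mathcal P_{2q}$ has label $(1.4\cdot0.99)^q$, and at least one of these edges leaves $S$. Since $1.4\cdot0.99/1.01^2>4/3$, the lemma follows. □

**Lemma 4.10.** *Suppose that every other vertex of a rooted graph is adjacent to the root. One can give the root a finite weight, and change the edge weights arbitrarily little, so that the resulting unrooted graph has the same eigenvalues together with 0.*

**Proof.** Let $m$ be the mass, and let $\mathbf 1$ be the indicator of $V\setminus\{o\}$. For small $\alpha>0$, define $\mu(o)>0$ by $1/(\mu(o)+m)=2\alpha-\alpha^2m$. For a function $f$ on $V$ put $f_0=f-f(o)$ and $Uf=f_0-\alpha\langle f_0,\mathbf 1\rangle\mathbf 1$.

Then $\|Uf\|$ is the distance of $f$ from the constants. So $U$ maps the orthogonal complement of the constants isometrically onto the functions vanishing at $o$, and the form $Q(Uf)$ has the required spectrum. For $x,y\ne o$ its weights are
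$$w(x,y)+\alpha\big(\mu(x)w(y,o)+\mu(y)w(x,o)\big)-\alpha^2\mu(x)\mu(y)\deg o,$$
which are positive for small $\alpha$. Its weights at the root tend to $w(x,o)>0$ as $\alpha\to0$. □

In both remaining constructions we glue rooted graphs, called *legs*, at their roots. The rooted spectrum of the result is the union of the spectra of the legs. The *short leg* with eigenvalue $\lambda$ is a vertex of weight 1 joined to the root by an edge of weight $\lambda$. We use the following observation.

(∗) Suppose that, apart from $k-2$ short legs, every leg satisfies $\phi(S)\ge\tau$ for all its nonempty sets avoiding the root. Then among any $k$ disjoint nonempty sets, one avoids the root and has $\phi\ge\tau$.

Indeed, one of the sets avoids both the root and those $k-2$ vertices, and its cut and its mass are additive over the legs.

**Proof of Theorem 3.2, lower bound.** Write $\gamma=\gamma_k$, and let $l$ be the last index with $\lambda_l\le\sqrt\gamma\,\lambda_k$. By (3.2), $Y/r\ge\sqrt\gamma$. Put $R=\lceil8/\varepsilon\rceil$. Let $q$ be the largest nonnegative integer with $2R^{2q}\le\sqrt\gamma$, or $q=0$ if there is none.

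Take the sublist of Lemma 4.7 with $D=2$. For $1\le i\le2q$, let the $i$th block consist of the $\sigma_p$ with $R^ir<p\le2R^ir$. Consecutive blocks are separated by a factor of at least $(R/8)^2\ge\varepsilon^{-2}$. The same is true of $\lambda_l$ and the first block.

Assign to each of $\lambda_k,\dots,\lambda_l$ its own $2^i$ members of the $i$th block, and build its leg by Lemma 4.9. Give a short leg to every positive eigenvalue not yet used. Apart from $\lambda_2,\dots,\lambda_{k-1}$, these eigenvalues exceed $\sqrt\gamma\,\lambda_k$.

The glued graph has rooted spectrum $\lambda_2,\dots,\lambda_n$, and (∗) holds with
$$\tau=\min\{(4/3)^q,\sqrt\gamma\}\,\lambda_k\ge c\gamma^c\lambda_k .$$
Lemma 4.10 turns it into a graph with spectrum exactly $\Lambda$ and $\rho_k\ge\tau/2$. □

**Proof of Corollary 3.3.** By Theorem 3.2, condition (i) says that $\gamma_k$ is bounded on the family.

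Let $l$ attain the minimum in (3.2). Then $\lambda_l\le\gamma_k\lambda_k$, there are at most $\log_2\gamma_k$ full scales, and the other scales contain at most $Y\le\gamma_kr$ of the later eigenvalues. So (i) implies (ii).

Conversely, $K$ intervals $[t,4t]$ meet at most $2K$ scales. Under (ii), recursion (3.1) gives $Y\le4^K(1+K)r$, so $\gamma_k$ is bounded. The last assertion follows from (2.2). □

**Lemma 4.11.** *Let $K=2^L$ and $\alpha\ge1$. Suppose that $0<\eta_1\le\dots\le\eta_K$ and $\eta_q/\eta_p\ge(q/p)^2/\alpha$ for $p<q$. Then there is a path rooted at an endpoint, with $K$ other vertices, whose $q$th eigenvalue is within a factor $C\alpha(L+1)^2$ of $\eta_q$ for every $q$. Moreover, $\phi(S)\ge K\eta_1/(1+4\alpha L)$ for every nonempty $S$ avoiding the root.*

**Proof.** Take the points $0,1/K,\dots,1$, with root 0 and edge weights $K$. Then $Q(f)=\int_0^1(f')^2$ for the piecewise linear extension of $f$.

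The point 1 has level 0, and the odd multiples of $2^{-i}$ have level $i$. Enumerate the nonzero points as $x_1,\dots,x_K$ in order of level. If $x_q$ has level $i$, give it weight $\mu_q=2^i/\eta_q$. The hypothesis implies
$$\mu_q\le4\alpha\,2^{i-j}\mu_p\quad\text{if $x_p$ has level $i$ and $x_q$ has level $j>i$.}\tag{4.9}$$
So the mass is at most $(1+4\alpha L)/\eta_1$, which proves the bound on $\phi$.

Expand $f=\sum c_qh_q$ in the Faber–Schauder basis. Here $h_1(x)=x$, and for $x_q$ of level $i\ge1$, $h_q$ is the tent of height 1 and half-width $2^{-i}$ centred at $x_q$. These functions are orthogonal for $Q$, and $Q(h_q)/\mu_q\in\{\eta_q,2\eta_q\}$.

By (4.9), $\|h_q\|^2\le(1+4\alpha L)\mu_q$. At most $L+1$ basis functions are nonzero at any point. Hence
$$\|f\|^2\le(L+1)(1+4\alpha L)\sum\mu_qc_q^2 .$$
Conversely, $c_1=f(1)$, and at level $i\ge1$ we have $c_q=f(x_q)-\frac12\big(f(x_q-2^{-i})+f(x_q+2^{-i})\big)$. A point occurs in at most two such formulas at each finer level. So (4.9) gives $\sum\mu_qc_q^2\le(2+8\alpha)\|f\|^2$. The minimax principle completes the proof. □

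**Proof of Theorem 3.4(ii).** Group the indices $j\ge k$ with $\lambda_j<\gamma\lambda_k$ according to the interval $[2^i\lambda_k,2^{i+1}\lambda_k)$ containing $\lambda_j$. There are at most $R=\lceil\log_2n\rceil$ groups.

Consider a group with last index $l$, and take the corresponding sublist from Lemma 4.7. To an index $j$ in this group assign the members in positions
$$j-k+1+pr,\qquad1\le p\le\lfloor Y/r\rfloor-1.$$
Divide them into consecutive packs of $R$, discarding any remainder. Each eigenvalue index belongs to at most one pack from each group, and hence to at most $R$ packs. By Hall's theorem, all the packs have distinct representatives.

For each $j$, list $\lambda_j$ followed by the representatives of its packs, and shorten this list to the largest possible power of two. This gives $\eta_1=\lambda_j\le\eta_2\le\dots\le\eta_K$ with $K\ge Y/(4rR)$. Since $\lambda_j\ge\lambda_l/2$, definition (3.2) yields
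$$K\lambda_j\ge\gamma\lambda_k/(8R).$$
For $q\ge2$, the position of $\eta_q$ in the sublist lies between $((q-2)R+1)r$ and $((q-1)R+1)r$. Also $\eta_1\le\sigma_r$. By Lemma 4.7, the hypothesis of Lemma 4.11 therefore holds with $\alpha=9D^4$.

Go through the indices $j$ in increasing order. Build the path for $j$ unless that index has already been used in an earlier path. Representatives have larger indices than the start of their list, so no index is used twice. Give short legs to the unused positive eigenvalues. Apart from $\lambda_2,\dots,\lambda_{k-1}$, these are at least $\gamma\lambda_k$.

Gluing gives a spider on $n$ vertices for which (∗) holds with $\tau=\gamma\lambda_k/(CD^4\log^2n)$. Its rooted eigenvalues are within a factor $CD^4\log^2n$ of $\lambda_2,\dots,\lambda_n$. As the weight of the centre tends to infinity, its positive unrooted eigenvalues tend to the rooted ones. A sufficiently heavy centre finishes the proof. □

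## 5. Some remarks and examples

**Remark 5.1.** If $\lambda_n\le1$, then $\deg x\le\mu(x)$ for every vertex. Adding a loop of weight $\mu(x)-\deg x$ makes $B$ the normalized Laplacian and $\phi$ the conductance. Hence, for spectra in $[0,1]$, both bounds of Theorem 3.2 hold within the class of normalized Laplacians of weighted graphs with loops. We do not claim the lower bound for unit vertex weights.

**Remark 5.2.** Taking $l=k$ in (3.2) gives
$$\gamma_{k,D}\le D^2(j-k+1)\sqrt{\lambda_n/\lambda_j}\qquad(k\le j\le n).$$
Thus Theorem 3.4(i) recovers the inequalities of [2] and [7] up to a factor $n^{o(1)}$. Those inequalities can be off by a power of $n$. Suppose that the positive eigenvalues are $t^{-2},t^{-1},1$, with multiplicities $1,t,t$. They give only $\rho_2=O(\sqrt t\,\lambda_2)$, whereas Theorem 3.2 gives $\rho_2=O(\lambda_2)$.

**Example 5.3.** The set of eigenvalues alone does not decide the answer. Let the distinct positive eigenvalues be $1,4,\dots,4^{d-1}$, with $d$ large.

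- If $4^i$ has multiplicity $2^i$, then $2^{d-2}\le\gamma_2\le2^d$. So $\rho_2^*/\lambda_2$ is exponential in $d$.
- If all multiplicities are 1, then $\gamma_2=d$. So $\rho_2^*/\lambda_2=d^{\Theta(1)}$.
- If, in the first case, the multiplicity of the eigenvalue 1 is raised to $2^d$, then $\gamma_2\le2$ and the ratio is bounded. For the same spectrum and $k=2^d+1$, the ratio $\rho_k^*/\lambda_k$ is again exponential in $d$.

**Example 5.4.** After scaling, the $d$-dimensional cube has eigenvalue $j$ with multiplicity $\binom dj$, and it satisfies $\rho_2=\lambda_2/2$. If $\lambda_l=j$, every scale $i\ge1$ with $4^ij\le d/4$ is full. It follows that $\gamma_2$ has order $\sqrt d$. So the cube is exactly cospectral with a graph with weighted vertices and edges for which $\rho_2\ge c\,d^{\,c}\lambda_2$.
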